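\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand\bb{\boldsymbol b}
\newcommand\be{\boldsymbol e}
\newcommand\bq{\boldsymbol q}
\newcommand\br{\boldsymbol r}
\newcommand\bu{\boldsymbol u}
\newcommand\bv{\boldsymbol v}
\newcommand\bA{\boldsymbol A}
\newcommand\bzeta{\boldsymbol\zeta}
\newcommand\beps{\boldsymbol\varepsilon}
\newcommand\bH{\mathbf H}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cR{\mathcal R}
\newcommand\cY{\mathcal Y}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\tO{\widetilde O}
\newcommand\tr{{\tt t}}
\DeclareMathOperator{\dist}{dist}

\title{A conditional barrier for robust solvers of the three-dimensional Biot equations with a smooth, mesh-resolved shear modulus of high contrast}
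\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether parameter-robust solvers for the four-field Biot system can keep a nearly linear cost when the shear modulus varies in space. Every $n\times n$ matrix with a bounded number of entries per row and column, and with condition number $\kappa\le n^{3/2}$, is encoded in a nearly undrained isotropic medium on a uniform three-dimensional mesh with $N=\tO(n^{3/2}+n\kappa^{2/3})$ cells. The contrast is polynomial in $N$, but the modulus changes by an arbitrarily small fixed percentage between neighboring cells. The encoding also holds for the continuous problem with a smooth modulus, and for variable-viscosity Stokes flow. It follows that a solver of cost $N^\gamma$ for such media, with $\gamma<7/6$ on cubes or $\gamma<6/5$ on general boxes, would improve polynomially on the Krylov bound $n\kappa$ for all sparse systems with $\kappa=n^{3/4}$ or $\kappa=n$, respectively. The reduction is unconditional. Its reading as a lower bound assumes that no such improvement exists.
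\end{abstract}

\section{Introduction}

Rocks and biological tissues are seldom homogeneous, and the material parameters that differ by many orders of magnitude between applications often do so within a single specimen. One would like a solver whose cost is nearly proportional to the number of unknowns, whatever the values of the parameters and however they are distributed. We examine this goal for the quasi-static Biot equations
\begin{subequations}\label{eq:biot0}
\begin{align}
-\nabla\cdot\bigl(2\mu\beps(\bu)+(\lambda\nabla\cdot\bu-\alpha p)\mathbf I\bigr)&=\bb,\\
K^{-1}\bq+\nabla p&=\boldsymbol 0,\\
\partial_t(cp+\alpha\nabla\cdot\bu)+\nabla\cdot\bq&=0,
\end{align}
\end{subequations}
in a box $\Omega\subset\R^3$. The unknowns are the displacement $\bu$, with strain $\beps(\bu)$, the Darcy flux $\bq$ and the fluid pressure $p$. The data are the load $\bb$, the Lam\'e moduli $\mu,\lambda$, the conductivity $K$, the storage coefficient $c$ and the Biot--Willis coefficient $\alpha$.

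For constant parameters, operator preconditioning \cite{MW} has been very successful, see \cite{LMW,HK}. Boon, Kuchta, Mardal and Ruiz-Baier \cite{BKMR} treat the conservative formulation that uses the total pressure of \cite{LMW,ORB}. By measuring the fluid pressure in $L^2+K^{1/2}H^1$, they obtain a block preconditioner that withstands the incompressible and impermeable limits, and they realize it by multigrid.

There is some reason to expect similar results for variable parameters. On shape-regular meshes, scalar isotropic diffusion can be solved in nearly linear time for every coefficient field \cite{ST,BHV}. For Stokes flow with variable viscosity, which is the undrained limit of \eqref{eq:biot0}, several preconditioners perform well at high contrast \cite{GO,RSG,SSW}, although their known bounds depend on the viscosity.

On the other hand, mechanical structures can imitate very general quadratic forms. Camar-Eddine and Seppecher \cite{CS} showed this for limits of high-contrast elastic composites, and Kyng and Zhang \cite{KZ} reduced general linear systems to pin-jointed trusses. Augenstein \cite{Aug} recently encoded sparse systems in Maxwell's equations and deduced conditional restrictions on solver exponents. These results leave open the case of an elastic or poroelastic medium that is \emph{resolved by the mesh}. In such a medium there are no perfect hinges, and every feature has a cost in cells.

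A rough count shows the difficulty. A cube with $L^3$ cells has room for $n\approx L^2$ levers of length $L$. If each joint occupies a few cells, then blocking a lever is only $L^2$ times stiffer than turning it. A linkage of this kind can imitate $B^\tr B$ when the matrix $B$ has condition number $\kappa\approx L$. A Krylov method already solves such a system with $n\kappa\approx L^3$ operations, so nothing follows about the cost of solvers.

We show that incompressibility changes this balance. Let $B$ be an $n\times n$ matrix with boundedly many entries per row and column and with $\kappa\le n^{3/2}$. We construct a medium whose response $M$ to $n$ explicit loads satisfies, after scaling,
\[
(B^\tr B)^{-1}\lesssim M\lesssim(\log n)\,(B^\tr B)^{-1},
\qquad\text{on a mesh with}\quad N=\tO\bigl(n^{3/2}+n\kappa^{2/3}\bigr)\ \text{cells}.
\]
One may take $\lambda=\mu$, $\alpha=1$ and $c=0$, and let $\mu$ change by at most one percent between neighboring cells. The contrast of $\mu$ is a large fixed power of $N$, and the product of conductivity and time step is polynomially small. The estimate holds for the continuous problem and uniformly under mesh refinement, so it does not come from a defect of the discretization.

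The significant feature is that the exponent $2/3$ is less than one. A nearly linear solver for these media would solve every such sparse system at cost $\tO(n^{3/2}+n\kappa^{2/3})$. Any exponent below $7/6$ on cubes would already beat the Krylov bound. To our knowledge, the best general bounds in bit operations are $\tO(n\kappa)$, from Chebyshev iteration on the normal equations, and $\tO(n^2)$, due to Kelner \cite{Kel}. We do not prove that these are optimal, and the barrier is conditional in this sense. The use of general linear systems as a hardness assumption follows \cite{KZ,KWZ}.

The main device is a flat sealed capsule of width $\ell\approx L^{1/2}$, which takes no more cells than a lever. Its lid can fold without changing the enclosed volume, whereas pushing the lid inward is stiffer by a factor $\ell^2$. We connect capsules by levers so that this factor multiplies the gain $L^2$ of the levers. The resulting mechanism acts on five bodies: it moves easily along arithmetic progressions and strongly resists their fourth difference. An algebraic identity then builds general equations from fourth differences. Linkages with higher-difference energies appear in \cite{ASD}, and the wiring follows the idea of Kolmogorov and Barzdin \cite{KB}.

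The rest of this section fixes the formulation. Section~\ref{sec:abstract} contains the algebraic reduction, and Section~\ref{sec:medium} describes the medium. Its response is analyzed in Section~\ref{sec:response} for the continuous problem and in Section~\ref{sec:discrete} for finite elements. Section~\ref{sec:solvers} draws the consequences for solvers.

\subsection{Problem formulation}

Let $\Gamma^{\bu}$ be the bottom face of $\Omega$, which is clamped and impermeable. The remaining boundary $\Gamma^{\boldsymbol\sigma}$ is drained and free of traction. We set $\alpha=1$ and take one backward Euler step of length $\tau$ from rest. With $p_T=\lambda\nabla\cdot\bu-p$ and $\bq_\tau=\tau\bq$, the formulation of \cite{BKMR} reads: Find $(\bu,\bq_\tau,p_T,p)\in\bH^1_{\Gamma^{\bu}}\times\bH_{\Gamma^{\bu}}(\operatorname{div})\times L^2\times L^2$ such that
\begin{subequations}\label{eq:biot}
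\begin{align}
(2\mu\beps(\bu),\beps(\bv))+(p_T,\nabla\cdot\bv)&=(\bb,\bv),\\
(\tau K)^{-1}(\bq_\tau,\bzeta)-(p,\nabla\cdot\bzeta)&=0,\\
(\nabla\cdot\bu,q_T)-(\lambda^{-1}(p_T+p),q_T)&=0,\\
-(\nabla\cdot\bq_\tau,q)-(\lambda^{-1}(p_T+p),q)-c(p,q)&=0,
\end{align}
\end{subequations}
for all $(\bv,\bzeta,q_T,q)$ in the same space. The moduli are functions, $c$ and $\tau K$ are constants, and for a small $\delta>0$ we assume
\begin{equation}\label{eq:regime}
\delta\le\mu\le\delta^{-1},\qquad \mu\le\lambda\le\infty,\qquad 0\le c\le\delta,\qquad 0<\tau K\le\delta .
\end{equation}
The system is symmetric, and it is uniquely solvable by the theory of perturbed saddle-point problems \cite{BBF}. For $\lambda=\infty$, the pair $(\bu,-p_T)$ solves the Stokes problem with viscosity $\mu$.

Eliminating $\bq_\tau=-\tau K\nabla p$ leads to the quadratic forms
\begin{subequations}\label{eq:energy}
\begin{align}
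\cC(q_T,q)&:=\|\lambda^{-1/2}(q_T+q)\|_{0,\Omega}^2+c\|q\|_{0,\Omega}^2+\tau K\|\nabla q\|_{0,\Omega}^2,\\
\cE(\bv)&:=2\|\mu^{1/2}\beps(\bv)\|_{0,\Omega}^2+\sup_{q_T,\,q}\bigl\{2(\nabla\cdot\bv,q_T)-\cC(q_T,q)\bigr\},
\end{align}
\end{subequations}
where $q_T\in L^2$ and $q\in H^1_{\Gamma^{\boldsymbol\sigma}}$. The supremum is nonnegative, and it vanishes if $\nabla\cdot\bv=0$. Scaling the pair $(q_T,q)$ gives
\begin{equation}\label{eq:cs}
(\nabla\cdot\bv,q_T)^2\le\cC(q_T,q)\,\cE(\bv).
\end{equation}
The solution of \eqref{eq:biot} is a saddle point of the convex--concave functional underlying $\cE(\bv)-2(\bb,\bv)$, and the saddle value is $-(\bb,\bu)$. Hence
\begin{equation}\label{eq:compliance}
(\bb,\bu)=\sup_{\bv}\bigl\{2(\bb,\bv)-\cE(\bv)\bigr\}.
\end{equation}

Throughout, $s$ is a fixed integer, $n\ge2$, and $B\in\R^{n\times n}$ satisfies
\begin{equation}\label{eq:B}
\text{at most $s$ nonzeros per row and column},\qquad \|B\|\le1,\qquad \|B^{-1}\|\le\kappa\le n^{3/2}.
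\end{equation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on $s$, except in Section~\ref{sec:solvers}, where they also depend on the fixed accuracy and resolution parameters. The symbol $\tO$ hides logarithmic factors.

\section{Abstract reduction of sparse systems to fourth differences}\label{sec:abstract}

A \emph{network} is a finite set of \emph{terminals} together with a list of \emph{gates}. A gate is a tuple $g=(t_{-2},\dots,t_2)$ of terminals, with repetitions allowed. For a vector $y$ indexed by the terminals, set
\[
D^2_gy:=(y_{t_{r-1}}-2y_{t_r}+y_{t_{r+1}})_{r=-1,0,1},\qquad
D^4_gy:=y_{t_{-2}}-4y_{t_{-1}}+6y_{t_0}-4y_{t_1}+y_{t_2}.
\]
The vectors $D^2y$ and $D^4y$ collect these quantities over all gates. The energy of our medium will be bounded above in terms of $D^2y$ and below in terms of $D^4y$. In this section we show that such one-sided bounds suffice.

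We first pass to equations of the form $z_i+z_j=z_k$, called \emph{additions}, in which indices may coincide. This uses binary expansions, as in \cite{KZ}.

\begin{lemma}\label{lem:add}
There is a system of $O(n\log n)$ additions in variables $z=(x,z')$, $x\in\R^n$, in which every variable occurs at least once and at most $O(1)$ times, and whose residual vector $Gz$ has the following properties.
\begin{itemize}
\item[(a)] $|Bx|^2\lesssim(\log n)|Gz|^2$ for every $z$.
\item[(b)] Every $x$ has an extension $z$ with $|Gz|\lesssim|Bx|$ and $|z|^2\lesssim(\log n)|x|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Truncate the entries of $B$ after $J=\lceil\log_2(2s\kappa)\rceil$ binary places. The resulting matrix satisfies $\|B-\widetilde B\|\le1/(2\kappa)$, so that $\frac12|Bx|\le|\widetilde Bx|\le\frac32|Bx|$.

Set $z_{j,0}=x_j$ and impose $z_{j,l}+z_{j,l}=z_{j,l-1}$ for $1\le l\le J$. When these equations hold, $(\widetilde Bx)_i$ is a signed sum of $d_i\le s(J+1)$ distinct variables $z_{j,l}$. Introduce partial sums $w_{i,0},\dots,w_{i,d_i}$. According to the sign of the $k$th term, impose $w_{i,k-1}+z_{j,l}=w_{i,k}$ or $w_{i,k}+z_{j,l}=w_{i,k-1}$. Finally, impose $w+w=w$ for $w=w_{i,0}$ and for $w=w_{i,d_i}$.

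For (b), satisfy all equations except the last one of each row. Then $|Gz|=|\widetilde Bx|$. Each partial sum is bounded by twice the sum of the $|x_j|$ that occur in its row, which gives the bound on $|z|$.

For (a), let $e_{j,l}=z_{j,l}-2^{-l}x_j$. The numbers $2e_{j,l}-e_{j,l-1}$ are residuals and $e_{j,0}=0$, so $|e|\le|Gz|$. By telescoping, $(\widetilde Bx)_i$ is a signed sum of $O(J)$ residuals and entries of $e$. Each of these is used in at most $s$ rows, and the Cauchy--Schwarz inequality gives (a).
\end{proof}

Next we express an addition by fourth differences. Let
\[
\varphi_{\pm1}=\pm\tfrac23,\qquad \varphi_{\pm2}=\mp\tfrac1{12},\qquad\text{so that}\quad \sum_r r\varphi_r=1 .
\]

\begin{lemma}\label{lem:identity}
There are finitely many five-term arithmetic progressions $g$ in $\Z^2$, and rational numbers $\gamma_g$, such that every function $y:\Z^2\to\R$ satisfies
\begin{equation}\label{eq:identity}
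\sum_{r=\pm1,\pm2}\varphi_r\bigl[y(r,r)-y(r,0)-y(0,r)\bigr]=\sum_g\gamma_gD^4_gy .
\end{equation}
\end{lemma}
\begin{proof}
Identify evaluation at $(i,j)$ with the monomial $X^iY^j$ in $\mathbb Q[X^{\pm1},Y^{\pm1}]$, and let $\mathfrak m=(X-1,Y-1)$. A Laurent polynomial lies in $\mathfrak m^k$ exactly when it vanishes to order $k$ at the origin after the substitution $X=e^a$, $Y=e^b$. For $\varphi(X)=\sum_r\varphi_rX^r$ we have
\[
\varphi(e^a)=\tfrac43\sinh a-\tfrac16\sinh2a=a+O(a^5).
\]
Hence the left side of \eqref{eq:identity}, which is $\varphi(XY)-\varphi(X)-\varphi(Y)$, lies in $\mathfrak m^4$.

Let $\mathfrak j$ be the ideal generated by $(Y-1)^4$ and by $(XY^j-1)^4$ for $0\le j\le3$. Its elements are finite combinations of fourth differences. The leading forms $b^4$ and $(a+jb)^4$ span the binary quartics, so $\mathfrak m^4=\mathfrak j+\mathfrak m^5$. Iterating gives $\mathfrak m^4=\mathfrak j+\mathfrak m^7$. Every generator $(X-1)^i(Y-1)^{7-i}$ of $\mathfrak m^7$ is divisible by $(X-1)^4$ or by $(Y-1)^4$. Therefore $\mathfrak m^4=\mathfrak j$.
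\end{proof}

\begin{lemma}\label{lem:network}
There is a network with $m$ gates, $n\le m\lesssim n\log n$, in which every terminal occurs at least once and at most $O(1)$ times, and a matrix $P$ with four nonzeros per row, with the following properties.
\begin{itemize}
\item[(a)] $|BPy|^2\lesssim(\log n)|D^4y|^2$ for every $y$.
\item[(b)] Every $x\in\R^n$ equals $Py$ for some $y$ with $|D^2y|\lesssim|Bx|$ and $|y|^2\lesssim(\log n)|x|^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For each variable $z_i$ of Lemma~\ref{lem:add}, create four terminals $[i,r]$ with $r=\pm1,\pm2$. For each addition $z_i+z_j=z_k$, take a copy of the progressions of Lemma~\ref{lem:identity} as gates. In this copy, identify the points $(r,0)$, $(0,r)$ and $(r,r)$, for $r=\pm1,\pm2$, with $[i,r]$, $[j,r]$ and $[k,r]$. All other points of the progressions become new terminals.

Given $y$, define $z_i=\sum_r\varphi_ry_{[i,r]}$, and let $Py$ be the $x$-part of $z$. Identity \eqref{eq:identity} gives $|Gz|\lesssim|D^4y|$, and (a) follows.

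For (b), take $z$ from Lemma~\ref{lem:add}(b). Set $y_{[i,r]}=rz_i$, so that $Py=x$. To a new terminal $(r,r')$ of the addition $z_i+z_j=z_k$, assign the value $rz_i+r'z_j$. On this copy $y$ is a linear function, except for the deviation $r(z_k-z_i-z_j)$ at the four points $(r,r)$. Thus $|D^2y|\lesssim|Gz|$ and $|y|\lesssim|z|$.
\end{proof}

\section{A composite medium of capsules and levers}\label{sec:medium}

Fix the network of Lemma~\ref{lem:network}. Let $\ell$ be the least multiple of $3$ that exceeds a sufficiently large constant and satisfies the first two conditions in
\begin{equation}\label{eq:ell}
\ell^4\ge m,\qquad \ell^6\ge\kappa^2\log n,\qquad H:=\lceil m/\ell^2\rceil\le\ell^2 .
\end{equation}
Points in space are written $(x',x_3)$ with $x'\in\R^2$.

\subsection{Capsules and levers}

Consider the slopes $n_1=(1,1)$, $n_2=(1,-2)$, $n_3=(-2,1)$ and the piecewise affine functions
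\[
w^+(x'):=\max\Bigl\{0,\ \ell+\min_k n_k\cdot\bigl(x'-(2\ell,0)\bigr)\Bigr\},\qquad w(x'):=w^+(x')-w^+(-x').
\]
The graph of $w^+$ is a pyramid over the triangle with vertices $(\ell,0)$, $(2\ell,-\ell)$ and $(3\ell,\ell)$. The support $\Delta$ of $w$ therefore consists of two triangles, and
\begin{equation}\label{eq:Delta}
\Delta=-\Delta,\qquad|\Delta|=3\ell^2,\qquad\int w=0 .
\end{equation}
The set $\Delta$ splits into six triangular \emph{facets} on which $w$ is affine, two for each slope. On the four \emph{row facets}, with slope $n_1$ or $n_2$, we have $\partial_1w=1$. On the two \emph{column facets}, with slope $n_3$, we have $\partial_2w=1$.

A \emph{capsule} is a translate of the surface of the box $[-4\ell,4\ell]\times[-2\ell,2\ell]\times[-\frac14,0]$. Its top face, the \emph{lid}, carries the six facets. Their edges are the \emph{creases}, and the closure of the rest of the capsule is its \emph{base}. There are seven \emph{pins} on the lid: the centroid of each facet, and the center of the lid, which belongs to the base. The pins have integer coordinates because $3$ divides $\ell$.

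The capsule at \emph{site} $(k_1,k_2,k_3)\in\Z^3$ has the center of its lid at $(10\ell k_1,10\ell k_2,2k_3)$. Give each gate $g=(t_{-2},\dots,t_2)$ its own address $(k_1,k_2,k_3)$, with $\ell<k_1,k_2\le2\ell$ and $1\le k_3\le H$. The gate receives eighteen capsules $Q^\sigma_{ij}$, at the sites
\[
\bigl(\sigma(k_1+i\ell),\ \sigma(k_2+j\ell),\ k_3\bigr),\qquad \sigma=\pm1,\quad i,j\in\{-1,0,1\}.
\]
No site is used twice. The lids of one gate lie in a common plane, and their centers have the horizontal positions
\begin{equation}\label{eq:centers}
X^\sigma_{ij}=\sigma\bigl(X_g+10\ell^2(i,j)\bigr),\qquad X_g=10\ell(k_1,k_2).
\end{equation}

We group the bases and facets into \emph{bodies}, as follows.
\begin{itemize}
\item There is one body for each terminal. The base of $Q^\sigma_{ij}$ belongs to $t_{i+j}$.
\item For fixed $\sigma$, $j$ and a fixed row facet, the three copies with $i=-1,0,1$ form a body.
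\item For fixed $\sigma$, $i$ and a fixed column facet, the three copies with $j=-1,0,1$ form a body.
\end{itemize}
Bodies of the last two kinds are called \emph{levers}. Every body has $O(1)$ pins.

\subsection{Wiring}

The \emph{stalk} of a pin is the vertical segment of length $\frac12$ rising from it.

\begin{lemma}\label{lem:wires}
The pins of each body can be joined by a connected polygonal set, its \emph{wire}, which contains their stalks, in such a way that the following hold.
\begin{itemize}
\item[(a)] Different wires are more than $10\rho$ apart, where $\rho\le2^{-7}$ is a fixed power of two.
\item[(b)] Apart from the stalks, the wires have distance at least $\frac14$ from all capsules, in the maximum norm.
\item[(c)] Wires and capsules lie in $\Omega_0=(-C_0\ell^2,C_0\ell^2)^2\times(0,2H+2)$, at distance at least $\frac12$ from its boundary, for an integer $C_0=O(1)$.
\end{itemize}
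The wires can be computed in time $\tO(|\Omega_0|)$.
\end{lemma}
\begin{proof}
We first route in the grid $\Z^3$ and allow a bounded overlap. The capsule at site $(k_1,k_2,k_3)$ is assigned the \emph{track} $\{x_2=10\ell k_2+k_1,\ x_3=2k_3+1\}$. Since $|k_1|\le3\ell$, different capsules have different tracks. From the grid point above a pin, go parallel to the $x_2$-axis to the track. Then follow the track to a plane $x_1=\text{const}>40\ell^2$ that depends on the body. In this plane, extend each path parallel to the $x_2$-axis to the $x_2$-coordinate of the body's first track, and join the ends by a vertical segment.

Say that two bodies conflict if they have tracks with the same $x_2$-coordinate or the same $x_3$-coordinate. A body conflicts with $O(\ell^2+H)=O(\ell^2)$ others. Greedy coloring therefore gives conflicting bodies different planes, using $O(\ell^2)$ planes in total. A grid point now lies on at most seven initial legs, seven paths along a track, and two routes within a plane. It is thus used by at most $16$ bodies.

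To remove the overlaps, consider the unit cubes centered at the grid points. Mark periodically $16$ points in the interior of each face, in addition to its center, and $16$ points inside each cube. Choose the latter so that no two of them are coplanar with two marked points on the faces of the cube. Give each body its own interior point in every cube that it visits, and its own point on every face that it crosses. A stalk ends at a face center. In each cube, join the interior point of a body to its face points by segments.

Segments of different bodies are disjoint. Up to translation there are finitely many local configurations, which gives (a). Cubes at even heights are used only beyond the capsules, which gives (b). Property (c) and the running time follow from the construction.
\end{proof}

\subsection{The shear modulus}

Let $S$ be the union of all capsules and wires, and let $\Sigma$ be the union of all creases. For a set $Z$, write $Z^{(a)}$ for its open neighborhood of radius $a\rho$. Let $\Omega$ be any box containing $\Omega_0$. We call $\mu:\Omega\to[\delta,\delta^{-1}]$ \emph{admissible} if
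\begin{subequations}\label{eq:mu}
\begin{align}
\mu&\ge1\ \text{ on }S^{(1)},&\mu&=\delta^{-1}\ \text{ on }S^{(1)}\setminus\Sigma^{(7)},\label{eq:mulow}\\
\mu&\le1\ \text{ on }\Sigma^{(6)},&\mu&=\delta\ \text{ on }\Omega\setminus S^{(2)}.\label{eq:muup}
\end{align}
\end{subequations}
Thus the bodies are stiff, the creases have modulus one, and everything else is soft, including the contents of the capsules.

For an explicit choice, let $\psi(a)=\min\{1,\max\{0,3a-1\}\}$ and set
\begin{equation}\label{eq:nu}
\mu=\delta^{-\nu},\qquad
\nu:=\psi\Bigl(2-\frac{\dist(\cdot,S)}\rho\Bigr)\Bigl[1+\psi\Bigl(\frac{\dist(\cdot,\Sigma)}\rho-6\Bigr)\Bigr]-1 .
\end{equation}
The function $\nu$ has Lipschitz constant $O(1)$, and the conditions \eqref{eq:mu} hold with a spatial margin of $\rho/3$. Admissibility is therefore preserved if $\nu$ is mollified or sampled at a smaller scale. In particular there is a smooth admissible modulus with $|\nabla\log\mu|\lesssim\log(1/\delta)$. Rounding $\nu$ to the nearest integer gives instead an admissible medium made of three materials.

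It remains to specify the loads. For each body $b$, choose a \emph{probe}: an axis-parallel cube of side $\rho/2$, centered at the midpoint of one of its stalks. Given a displacement $\bv$, let $\br_b$ be its $L^2$-projection on the probe onto the rigid motions. The third component of $\br_b$ is an affine function of $x'$ alone, which we denote by $r_b(x')$. Define
\begin{equation}\label{eq:R}
(\cY\bv)_t:=r_t(0)\quad\text{for each terminal }t,\qquad\cR:=P\cY .
\end{equation}
For $\xi\in\R^n$, the functional $\bv\mapsto\xi\cdot\cR\bv$ is given by a body force that is affine on each probe and zero elsewhere. The \emph{response matrix} $M$ is defined by $M\xi=\cR\bu$, where $\bu$ solves \eqref{eq:biot} with this force. It is symmetric because \eqref{eq:biot} is.

\section{Response of the four-field Biot system}\label{sec:response}

By \eqref{eq:compliance}, we need two-sided bounds for the least energy of a displacement with prescribed $\cR\bv$. In this section $\ell^{O(1)}$ denotes a factor bounded by a fixed power of $\ell$, independently of $\delta$. We start with a motion that has little energy.

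\begin{lemma}\label{lem:flex}
For every $y$ there is a smooth, divergence-free field $\bv$, compactly supported in $\Omega_0$, such that $\cY\bv=y$, $\beps(\bv)=0$ on $S^{(3)}\setminus\Sigma^{(5)}$, and
\begin{equation}\label{eq:flex}
\|\beps(\bv)\|^2_{0,S^{(3)}}\lesssim\ell^3|D^2y|^2+\ell^{-3}|y|^2,\qquad
\|\beps(\bv)\|_{0,\Omega}\le\ell^{O(1)}|y| .
\end{equation}
\end{lemma}
\begin{proof}
We prescribe the motion of the bodies, then that of the capsules, and finally extend it.

\emph{Bodies.} The terminal $t$ translates by $y_t\be_3$. For a gate $g$, write
\[
y_{t_r}=y_{t_0}+rd+\epsilon_r,\qquad d=y_{t_1}-y_{t_0},\qquad|\epsilon_r|\lesssim|D^2_gy|,
\]
and put $\theta^\sigma=\sigma d/(10\ell^2)$. On a facet of $Q^\sigma_{ij}$ with slope $n_k$, prescribe the affine vertical displacement
\begin{equation}\label{eq:facet}
y_{t_0}+(i+j)d+\theta^\sigma w(x'-X^\sigma_{ij}).
\end{equation}
Prescribe also the horizontal displacement $-\theta^\sigma x_3n_k$, where $x_3$ is measured from the plane of the lids. Together these form a rigid motion. By \eqref{eq:centers}, it depends on $(i,j)$ only through the term $d\,[\,i+j-n_k\cdot(i,j)]$. This term is independent of $i$ for row facets, and of $j$ for column facets. Hence each lever receives a single rigid motion.

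\emph{Capsules.} Fix $Q=Q^\sigma_{ij}$ and use coordinates centered on its lid. Write $t=t_{i+j}$, $\theta=\theta^\sigma$ and $\epsilon=\epsilon_{i+j}$. Let $\phi$ be the convolution of the measure
\[
\theta w-\epsilon\,\mathbf 1_\Delta+\epsilon\,\frac{|\Delta|}{|\partial\Delta|}\,\mathcal H^1|_{\partial\Delta}
\]
with a radial mollifier of radius $\rho$ in $\R^2$. The last term is a bulge along the rim that restores the enclosed volume, and by \eqref{eq:Delta} we have $\int\phi=0$. At distance more than $\rho$ from the creases, $\phi$ equals $\theta w-\epsilon$ on the facets and vanishes elsewhere. Since $w$ has Lipschitz constant $O(1)$ and $|\Delta|/|\partial\Delta|\lesssim\ell$,
\begin{equation}\label{eq:phi}
|\nabla^2\phi|+|\nabla^3\phi|\lesssim|\theta|+\ell|\epsilon| .
\end{equation}

Let $\beta$ be a smooth bump on $(-1,1)$ with unit integral, and let $\bar\phi(x_2)=\int\phi\,dx_1$. The planar field
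\[
W=\Bigl(\int_{-\infty}^{x_1}\bigl(\phi(a,x_2)-\beta(a)\bar\phi(x_2)\bigr)\,da,\ \ \beta(x_1)\int_{-\infty}^{x_2}\bar\phi(a)\,da\Bigr)
\]
has divergence $\phi$ and vanishes near the boundary of the lid. Choose a smooth function $\chi(x_3)$ that equals $1$ for $x_3\ge-\frac1{16}$ and $0$ for $x_3\le-\frac18$. Let $U_Q$ be the open box obtained by enlarging the box of $Q$ by $\frac18$ on every side. On $U_Q$, define
\[
\bv_Q:=y_t\be_3+(-\partial_3\Psi,\ \nabla'\cdot\Psi),\qquad\Psi:=\chi(x_3)\bigl(W+\tfrac12x_3^2\nabla\phi\bigr).
\]
This field is divergence-free. It equals $y_t\be_3$ within $4\rho$ of the bottom and the side walls. For $x_3\ge-\frac1{16}$ it is given by
\[
\bv_Q=\bigl(-x_3\nabla\phi,\ \ y_t+\phi+\tfrac12x_3^2\,\nabla\cdot\nabla\phi\bigr),
\]
so its strain there involves only $\nabla^2\phi$ and $\nabla^3\phi$. In this region, $\bv_Q$ agrees with the rigid motion of the corresponding body whenever $x'$ is farther than $\rho$ from the creases. This applies in particular around the stalks.

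Consequently, the strain in $S^{(3)}\cap U_Q$ is confined to $\Sigma^{(5)}\cap U_Q$, a set of volume $O(\ell)$. By \eqref{eq:phi}, its squared norm is at most a constant times
\[
\ell\theta^2+\ell^3\epsilon^2\lesssim\ell^{-3}d^2+\ell^3|D^2_gy|^2 .
\]
Summing over all capsules gives the first bound in \eqref{eq:flex}.

\emph{Extension.} Let $\bA_b$ be a quadratic vector potential of the rigid motion of the body $b$. Let $\bA_Q$ be the vector potential of $\bv_Q$ given by Poincar\'e's formula on the convex set $U_Q$. The boxes $U_Q$ are disjoint, and by Lemma~\ref{lem:wires} the set $S^{(4)}$ leaves $U_Q$ only through seven vertical cylinders around the stalks.

Consider the convex part $\frac1{16}<x_3<\frac18$ of the cylinder that belongs to $b$. There $\bA_Q-\bA_b$ is curl-free, so it equals $\nabla\zeta$ for some $\zeta$. Let $\chi_1(x_3)$ be smooth, equal to $1$ near $\frac1{16}$ and to $0$ near $\frac18$. Define $\bA$ on $S^{(4)}$ as $\bA_b+\nabla(\chi_1\zeta)$ on these parts, as $\bA_Q$ on the rest of $S^{(4)}\cap U_Q$, and as $\bA_b$ around the rest of the wire of $b$. Then $\bA$ is smooth, and its curl is the prescribed motion.

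Finally, let $\bv=\nabla\times(\chi_2\bA)$, where $\chi_2$ equals $1$ on $S^{(3)}$, is compactly supported in $S^{(4)}$, and has derivatives of size $O(1)$. Every step consists of fixed cutoffs, a bounded number of derivatives, and integrations over lengths $O(\ell^2)$. This gives the second bound in \eqref{eq:flex}. On the probe of $t$ we have $\bv=y_t\be_3$, so $\cY\bv=y$.
\end{proof}

For the opposite bound we test with a pressure in each capsule. Let
\[
\pi_Q:=\min\{1,\ 2\dist(\cdot,Q)/\rho\}\ \text{ inside }Q,\qquad\pi_Q:=0\ \text{ outside}.
\]
These functions have disjoint supports, and $\|\pi_Q\|_{1,\Omega}^2\lesssim\ell^2$.

\begin{lemma}\label{lem:volume}
There is a constant $C_*$ such that, for $\delta\le\ell^{-C_*}$ and admissible $\mu$, every $\bv\in\bH^1(\Omega)$ satisfies
\begin{equation}\label{eq:volume}
\ell^4|D^4\cY\bv|^2\lesssim\ell\,\|\mu^{1/2}\beps(\bv)\|_{0,\Omega}^2+\sum_Q(\nabla\cdot\bv,\pi_Q)^2 .
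\end{equation}
\end{lemma}
\begin{proof}
Write $E=\|\mu^{1/2}\beps(\bv)\|^2_{0,\Omega}$. Let $S_b\subset S$ be the union of the wire of $b$ with its facets or bases, and let $Z_b=S_b\setminus\Sigma^{(9)}$. The set $Z_b$ is connected, and $\mu=\delta^{-1}$ on $Z_b^{(1)}$ by \eqref{eq:mulow}.

\emph{Rigidity of the bodies.} Take a maximal $\rho/4$-separated subset of $Z_b$. It has $\ell^{O(1)}$ points, and any two of them are linked by a chain with steps of length at most $\rho/2$. The balls of radius $\rho$ around these points lie in $Z_b^{(1)}$ and cover $Z_b^{(1/2)}$. One of them contains the probe.

On each ball, Korn's inequality gives a rigid motion within $O(\sqrt{\delta E})$ of $\bv$ in $L^2$. Consecutive balls share a ball of radius $\rho/2$, so their rigid motions differ by $O(\ell^2\sqrt{\delta E})$ uniformly on $\Omega_0$. The same comparison applies to $\br_b$ and the ball containing the probe. Summing along chains, and then over balls and bodies, gives
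\begin{equation}\label{eq:core}
\sum_b\|\bv-\br_b\|^2_{0,Z_b^{(1/2)}}\le\ell^{O(1)}\delta E\le\ell^{-1}E,
\end{equation}
provided that $C_*$ is large enough.

\emph{Control near the creases.} The gradient of $\pi_Q$ is bounded, and it vanishes outside the inner shell $V_Q$ of thickness $\rho/2$. Divide $V_Q$ into the six prisms below the facets and a remainder, which lies within $\rho/2$ of the base. Let $\br$ equal $\br_b$ on each piece, where $b$ is the body that owns the facet or base. We claim that
\begin{equation}\label{eq:shell}
\sum_Q\|\bv-\br\|^2_{0,V_Q\setminus\Sigma^{(10)}}\le\ell^{-1}E,\qquad
\sum_Q\|\bv-\br\|^2_{0,V_Q\cap\Sigma^{(10)}}\lesssim E .
\end{equation}
The first bound follows from \eqref{eq:core}, since the part of a piece outside $\Sigma^{(10)}$ lies in $Z_b^{(1/2)}$.

For the second bound, cover the rest of each piece by balls of radius $\rho$, with $\rho/2$-separated centers $x\in S_b\cap\Sigma^{(11)}$ on the lid. Each center is joined to a point $x^*\in Z_b$ by a segment in $S_b$ of length $O(1)$. In a facet, move toward its incenter. In the base, move away from the nearer triangle along an outer normal. The $\rho$-neighborhood $U$ of this segment is convex, has bounded aspect ratio, and lies in $S^{(1)}$, where $\mu\ge1$. If $U^*$ is the ball of radius $\rho/2$ around $x^*$, Korn's inequality gives
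\[
\|\bv-\br_b\|_{0,U}\lesssim\|\mu^{1/2}\beps(\bv)\|_{0,U}+\|\bv-\br_b\|_{0,U^*}.
\]
The sets $U$ have bounded overlap, and $U^*\subset Z_b^{(1/2)}$. Together with \eqref{eq:core}, this proves \eqref{eq:shell}.

\emph{Volume of a capsule.} Let $e_Q=\int_{V_Q}(\bv-\br)\cdot\nabla\pi_Q$. We have $|V_Q|\lesssim\ell^2$ and $|V_Q\cap\Sigma^{(10)}|\lesssim\ell$, so \eqref{eq:shell} implies
\begin{equation}\label{eq:eQ}
\sum_Qe_Q^2\lesssim\ell E .
\end{equation}
Let $t$ own the base of $Q$, let $b(F)$ own the facet $F$, and let $X_Q$ be the horizontal position of the center of the lid. The field $\br_t$ is divergence-free, and $\nabla\pi_Q=-(2/\rho)\be_3$ on the prisms. Using \eqref{eq:Delta}, we obtain
\begin{equation}\label{eq:capsule}
(\nabla\cdot\bv,\pi_Q)=-\int_{V_Q}(\bv-\br_t)\cdot\nabla\pi_Q
=\sum_{F\subset Q}\int_Fr_{b(F)}\,dx'-3\ell^2r_t(X_Q)-e_Q .
\end{equation}

\emph{Cancellation within a gate.} Let $(a_{-1},a_0,a_1)=(1,-2,1)$. Multiply \eqref{eq:capsule} for $Q^\sigma_{ij}$ by $a_ia_j$, and sum over the eighteen capsules of a gate $g$.

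The three facets of a lever are equally spaced translates of each other, and $r_b$ is affine. Their weights are proportional to $(1,-2,1)$, so every lever drops out of the sum. For the terminals, \eqref{eq:centers} gives $r_t(X^{+}_{ij})+r_t(X^{-}_{ij})=2r_t(0)$. Moreover, the sums $\sum_{i+j=r}a_ia_j$ are $1,-4,6,-4,1$. Therefore
\[
6\ell^2D^4_g\cY\bv=-\sum_{\sigma,i,j}a_ia_j\Bigl[(\nabla\cdot\bv,\pi_{Q^\sigma_{ij}})+e_{Q^\sigma_{ij}}\Bigr].
\]
Squaring, summing over the gates and applying \eqref{eq:eQ} gives \eqref{eq:volume}.
\end{proof}

We enlarge $C_*$ so that $C_*\ge1$ and so that the field of Lemma~\ref{lem:flex} satisfies
\begin{equation}\label{eq:soft}
\delta\|\beps(\bv)\|_{0,\Omega}^2\le\ell^{-3}|y|^2\qquad\text{whenever }\delta\le\ell^{-C_*}.
\end{equation}
We can now state the main result for the continuous problem.

\begin{theorem}\label{thm:cont}
Let $B$ satisfy \eqref{eq:B}, and let $\ell$, $\Omega_0$ and $\cR$ be as in Section~\ref{sec:medium}. Then
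\begin{equation}\label{eq:size}
\operatorname{diam}\Omega_0=\tO(n^{1/2}+\kappa^{2/3}),\qquad|\Omega_0|=\tO(n^{3/2}+n\kappa^{2/3}).
\end{equation}
Let $\delta\le\ell^{-C_*}$, let $\mu$ be admissible on a box $\Omega\supset\Omega_0$, and assume \eqref{eq:regime}. Then the response matrix of \eqref{eq:biot} satisfies
\begin{equation}\label{eq:main}
(B^\tr B)^{-1}\lesssim\ell^3M\lesssim(\log n)\,(B^\tr B)^{-1}
\end{equation}
in the sense of quadratic forms.
\end{theorem}
\begin{proof}
By \eqref{eq:ell} we have $\ell^2=\tO(n^{1/2}+\kappa^{2/3})$, which is $\tO(n)$. Also $|\Omega_0|\lesssim\ell^4H\le\ell^2m+\ell^4$. This proves \eqref{eq:size}. We next bound the energy from both sides.
\begin{itemize}
\item \emph{Upper bound.} Given $x$, take $y$ from Lemma~\ref{lem:network}(b) and $\bv$ from Lemma~\ref{lem:flex}. Then $\cR\bv=x$ and $\nabla\cdot\bv=0$. By \eqref{eq:muup}, the modulus is at most $1$ wherever $\beps(\bv)\ne0$ in $S^{(3)}$, and it equals $\delta$ outside $S^{(3)}$. Hence
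\begin{equation}\label{eq:upper}
\cE(\bv)\lesssim\|\beps(\bv)\|^2_{0,S^{(3)}}+\delta\|\beps(\bv)\|^2_{0,\Omega}
\lesssim\ell^3|Bx|^2+\ell^{-3}(\log n)|x|^2\lesssim\ell^3|Bx|^2 .
\end{equation}
The second step uses \eqref{eq:flex} and \eqref{eq:soft}. The third uses $|x|\le\kappa|Bx|$ and \eqref{eq:ell}.

\item \emph{Lower bound.} For $\pi=\sum_Q\beta_Q\pi_Q$, the assumptions \eqref{eq:regime} give $\cC(\pi,-\pi)\le\delta\|\pi\|_{1,\Omega}^2\lesssim\ell|\beta|^2$. Since the vector $\beta$ is arbitrary, \eqref{eq:cs} implies
\begin{equation}\label{eq:leak}
\sum_Q(\nabla\cdot\bv,\pi_Q)^2\lesssim\ell\,\cE(\bv)\qquad\text{for all }\bv .
\end{equation}
Lemmas~\ref{lem:network}(a) and~\ref{lem:volume} now yield
\begin{equation}\label{eq:lower}
\ell^3|B\cR\bv|^2\lesssim(\log n)\,\ell^3|D^4\cY\bv|^2\lesssim(\log n)\,\cE(\bv).
\end{equation}
\end{itemize}
By \eqref{eq:compliance}, $\xi\cdot M\xi=\sup_{\bv}\{2\xi\cdot\cR\bv-\cE(\bv)\}$. For $a>0$ we have
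\[
\sup_x\{2\xi\cdot x-a|Bx|^2\}=a^{-1}\xi\cdot(B^\tr B)^{-1}\xi .
\]
Thus \eqref{eq:upper} gives the left inequality in \eqref{eq:main}, and \eqref{eq:lower} gives the right one.
\end{proof}

\section{Discrete response}\label{sec:discrete}

Let $\Omega\supset\Omega_0$ be a box with integer corners. Divide it into $N$ cubic \emph{cells} of side $h$, where $h$ is a power of two. Split each cell into $24$ tetrahedra through its center and its face centers. We use the three-dimensional elements of \cite{BKMR}: continuous $\mathbb P_2$ for the displacement, $\mathbb{RT}_0$ for the flux, continuous $\mathbb P_1$ for the total pressure, and $\mathbb P_0$ for the fluid pressure. Let $M_h$ be the response matrix of the Galerkin discretization of \eqref{eq:biot}.

The discrete gradient takes values in the flux space and is defined by $(\nabla_hq,\bzeta)=-(q,\nabla\cdot\bzeta)$. Define $\cC_h$ and $\cE_h$ as in \eqref{eq:energy}, with discrete pressures and with $\nabla_h$ in place of $\nabla$. Then \eqref{eq:cs} and \eqref{eq:compliance} hold for the discrete problem.

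Every tetrahedron has an interior vertex, so the Fortin operator $\Pi_h$ of Diening, Storn and Tscherpel is available \cite[Propositions 2.4 and 2.5]{DST}. It is a linear projection onto the continuous piecewise quadratic fields, and it preserves zero boundary values. For $\bv\in\bH_0^1(\Omega)$, it preserves the moments of $\nabla\cdot\bv$ against continuous $\mathbb P_1$ functions. For $\bv\in\bH^1(\Omega)$ and each tetrahedron $T$,
\begin{equation}\label{eq:fortin}
\|\Pi_h\bv\|_{0,T}+h\|\nabla\Pi_h\bv\|_{0,T}\lesssim\|\bv\|_{0,\omega_T\cap\Omega}+h\|\nabla\bv\|_{0,\omega_T\cap\Omega},
\end{equation}
where $\omega_T\supset T$ is a ball of radius $O(h)$. Fix a constant $h_0\le\rho/4$ such that these balls have diameter less than $\rho/4$ for $h\le h_0$.

\begin{theorem}\label{thm:disc}
Under the assumptions of Theorem~\ref{thm:cont}, the bounds \eqref{eq:main} hold for $M_h$ for all $h\le h_0$, with constants independent of $h$.
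\end{theorem}
\begin{proof}
Lemma~\ref{lem:volume} applies to discrete displacements as it stands. It suffices to prove the discrete versions of \eqref{eq:upper} and \eqref{eq:leak}.
\begin{itemize}
\item \emph{Upper bound.} Let $\bv$ be the field in \eqref{eq:upper}, extended by zero, and let $\bv_h=\Pi_h\bv$. Apply \eqref{eq:fortin} to $\bv$ minus a rigid motion, and use Korn's inequality on $\omega_T$. This gives $\|\beps(\bv_h)\|_{0,T}\lesssim\|\beps(\bv)\|_{0,\omega_T}$. It also shows that $\bv_h=\bv$ on $T$ if $\bv$ is rigid on $\omega_T$. In particular $\cR\bv_h=x$.

If $T$ does not meet $S^{(2)}$, then $\mu=\delta$ on $T$. Otherwise $\omega_T\subset S^{(3)}$, and there are two cases. Either $T\subset\Sigma^{(6)}$, so that $\mu\le1$ on $T$, or $\omega_T$ does not meet $\Sigma^{(5)}$, so that $\beps(\bv_h)=0$ on $T$. Since $\bv_h$ is discretely divergence-free,
\[
\cE_h(\bv_h)=2\|\mu^{1/2}\beps(\bv_h)\|_{0,\Omega}^2\lesssim\|\beps(\bv)\|^2_{0,S^{(3)}}+\delta\|\beps(\bv)\|^2_{0,\Omega}\lesssim\ell^3|Bx|^2 .
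\]

\item \emph{Lower bound.} For $\pi=\sum_Q\beta_Q\pi_Q$, let $\pi^1$ be its nodal interpolant and $\pi^0$ its elementwise mean. Both agree with $\pi$ on tetrahedra where $\pi$ is constant. Hence $\pi-\pi^1$ and $\pi-\pi^0$ vanish outside the sets $Q^{(1)}$, and they are bounded by $|\beta_Q|$ on $Q^{(1)}$. By \eqref{eq:mulow}, $\int_{Q^{(1)}}\mu^{-1}\lesssim\ell+\delta\ell^2\lesssim\ell$. Therefore
\[
\|\mu^{-1/2}(\pi-\pi^1)\|_{0,\Omega}^2+\|\mu^{-1/2}(\pi-\pi^0)\|_{0,\Omega}^2\lesssim\ell|\beta|^2 .
\]
The field $\nabla_h\pi^0$ is the $L^2$-projection of $\nabla\pi$ onto the flux space. Together with \eqref{eq:regime}, this gives $\cC_h(\pi^1,-\pi^0)\lesssim\ell|\beta|^2$. For any discrete $\bv_h$, write
\[
(\nabla\cdot\bv_h,\pi)=(\nabla\cdot\bv_h,\pi^1)+(\nabla\cdot\bv_h,\pi-\pi^1).
\]
Bound the first term by \eqref{eq:cs} and the second by the Cauchy--Schwarz inequality with weight $\mu$. We obtain $(\nabla\cdot\bv_h,\pi)^2\lesssim\ell|\beta|^2\cE_h(\bv_h)$, which is the discrete form of \eqref{eq:leak}.
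\end{itemize}
The rest of the proof of Theorem~\ref{thm:cont} is unchanged.
\end{proof}

\section{Consequences for robust solvers}\label{sec:solvers}

We count bit operations on a random access machine, and we ask rather little of a solver. Fix a resolution parameter $\eta\in(0,1)$.

\begin{definition}\label{def:solver}
A discrete problem on a uniform mesh of a box, with the elements of Section~\ref{sec:discrete}, is \emph{$\eta$-resolved} if $\mu$ is constant on each cell, its values on touching cells differ by a factor of at most $1+\eta$, and $\lambda=\mu$, $\alpha=1$, $c=0$, with $\tau K>0$ constant.

An algorithm is a \emph{robust solver of exponent $\gamma\ge1$} if the following holds for every fixed $C$. Given an $\eta$-resolved problem whose coefficients, mesh size and load vector are rational numbers with at most $C\log N$ bits, it computes the discrete displacement with $L^2$-error at most $N^{-C}$ in $\tO(N^\gamma)$ operations.
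\end{definition}

For example, an iteration with nearly linear setup and nearly linear cost per step, which gains a digit every $N^\sigma$ steps uniformly in the coefficients, has exponent $1+\sigma$. Any polylogarithmic dependence on the contrast is allowed.

\begin{theorem}\label{thm:solver}
Suppose that a robust solver of exponent $\gamma$ exists for some $\eta$, and fix $s$ and $C$. Let $B$ satisfy \eqref{eq:B}, let $|f|\le1$, and suppose that their entries have $O(\log n)$ bits. Then a vector $x$ with $|Bx-f|\le n^{-C}$ can be computed in
\[
\tO\bigl((n^{3/2}+n\kappa^{2/3})^\gamma\bigr)
\]
operations. If the solver works only on cubes, the bound is $\tO((n^{3/2}+\kappa^2)^\gamma)$. In particular:
\begin{itemize}
\item[(a)] If $\gamma<7/6$ on cubes, then all such systems with $\kappa\le n^{3/4}$ can be solved in $O(n^{7/4-\epsilon})$ operations, for some $\epsilon>0$.
\item[(b)] If $\gamma<6/5$ on boxes, then all such systems with $\kappa\le n$ can be solved in $O(n^{2-\epsilon})$ operations, for some $\epsilon>0$.
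\end{itemize}
The same statements hold if $\lambda=\mu$ is replaced by $\lambda=\infty$ in Definition~\ref{def:solver}, that is, for solvers of the Taylor--Hood Stokes system with $\eta$-resolved viscosity.
\end{theorem}
\begin{proof}
Construct the medium of Section~\ref{sec:medium}. Take $\Omega=\Omega_0$, or an enclosing cube of side $O(\ell^2)$. Let $\delta$ be the largest power of two not exceeding $\ell^{-C_*}$, and set $\tau K=\delta$. Let $h\le h_0$ be a power of two comparable to a sufficiently small multiple of $\eta/\log\ell$.

Evaluate \eqref{eq:nu} at the cell centers, and round $\mu$ to a relative accuracy of $\eta/8$ without crossing the values $\delta$, $1$ and $\delta^{-1}$. The result is admissible. It is $\eta$-resolved because $|\nabla\log\mu|\lesssim\log\ell$ before sampling, and its values have $O(\log n)$ bits. Each value depends on $O(1)$ nearby pieces of $S$, so the problem is generated in $\tO(N)$ operations. We have $N\ge n$. By \eqref{eq:size}, $N=\tO(n^{3/2}+n\kappa^{2/3})$ for the box and $N=\tO(n^{3/2}+\kappa^2)$ for the cube.

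The probes are unions of cells. Hence the matrix of $\cR$ in the nodal basis has $\tO(n)$ nonzero entries, which are rational numbers with $O(\log n)$ bits. Moreover $|\cR\bv|\le\ell^{O(1)}\|\bv\|_{0,\Omega}$. One call of the solver therefore evaluates $M_h\xi$, for bounded $\xi$, with any prescribed inverse polynomial error.

By Theorem~\ref{thm:disc}, there is a number $\vartheta$ of order $\ell^3/\log n$ for which the symmetric matrix $\vartheta BM_hB^\tr$ has its spectrum in $[\sigma_0,1]$, with $\sigma_0\gtrsim1/\log n$. Starting from $x^0=0$, compute
\[
x^{k+1}=x^k+\vartheta M_hB^\tr(f-Bx^k),
\]
with an error of at most $\frac12\sigma_0n^{-C}$ in each step. An exact step multiplies the residual by $I-\vartheta BM_hB^\tr$. Since $\|B\|\le1$, it follows that
\[
|f-Bx^k|\le(1-\sigma_0)^k+\tfrac12n^{-C}.
\]
The iterates are bounded by $3\kappa$, so $O(\log n)$ bits suffice throughout. After $O(\log^2n)$ steps, the residual is at most $n^{-C}$.

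For (a), the cost is $\tO(n^{3\gamma/2})$, and for (b) it is $\tO(n^{5\gamma/3})$. Finally, $\lambda=\infty$ is permitted in \eqref{eq:regime}, so the argument applies to Stokes solvers as well.
\end{proof}

\begin{remark}
All calls in the proof use the same coefficients, and these do not depend on $f$. The theorem therefore has a version in which setup is free. If resolved Biot systems can be solved in $\tO(N^\gamma)$ operations per load after unlimited preprocessing, then the stated bounds hold per right-hand side after preprocessing $B$. Expensive coarse spaces or learned preconditioners do not avoid the reduction.
\end{remark}

\begin{remark}
The exponents $7/4$ and $2$ in Theorem~\ref{thm:solver} are those of the Krylov bound $n\kappa$. For algorithms that access $B$ only through matrix--vector products, the linear dependence on $\kappa$ is known to be optimal when $n$ is large compared with $\kappa$ \cite{DEM}. That result covers neither explicitly given sparse matrices nor our range of $\kappa$. We therefore claim no unconditional lower bound, and we prove no matching upper bound. The media constructed here are worst cases: they are three-dimensional and nearly undrained, and their contrast is a large power of $N$. The theorem says nothing about shear moduli of bounded contrast, and in particular it is consistent with the results of \cite{BKMR}.
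\end{remark}

\end{document}
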